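# The Exact Exponent of the Capacity Loss from a Finite Feedback Window on ARMA Gaussian Channels

Claude

*Autonomous unpublished manuscript*

*Abstract*—We study a scalar Gaussian channel with an average power constraint and noiseless feedback of delay $\nu\ge1$, when each input may depend only on the message, the time, and the $w$ most recent fed-back outputs. The noise is an autoregressive moving-average (ARMA) process with a strictly positive spectrum, and is not a moving average of order less than $\nu$. We prove that, at every positive power, the capacity falls short of the unrestricted delayed-feedback capacity by $\exp(-(2\gamma^*+o(1))w)$. The number $\gamma^*$ is obtained by water-filling over the poles of the optimal feedback filter, subject to one further rate constraint. The exponent is achieved by nonlinear encoders that keep the filter state on lattices and decode it from the window. Encoders that are affine in the feedback are optimal when the window is unlimited, but with a finite window they lose at least an inverse power of $w$.

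## I. INTRODUCTION

Feedback leaves the capacity of a memoryless channel unchanged [1], although it permits the simple code of Schalkwijk and Kailath [2]. For colored Gaussian noise, Cover and Pombra [3] proved that linear feedback is optimal. Yang, Kavčić and Tatikonda [4] put the optimal source in state-space form, Kim [5] obtained a spectral capacity formula, and Elia [6] related achievable rates to the unstable poles of the feedback filter. Fay and Sabag [7] and Su, Xu and Han [8] recently completed the proof that a Schalkwijk-Kailath scheme is optimal for ARMA noise. For *delayed* feedback, Yang and Kavčić [9] showed that a Gauss-Markov source of finite order, together with a Kalman-Bucy filter, is sufficient. A convex program covering delays, under a detectability condition, appears in [10].

These encoders have finitely many state variables, but they are recursive. Their map from feedback to input is unstable, so it never forgets a fed-back sample and cannot simply be truncated. Here we ask how much of the feedback the transmitter needs when it keeps no recursive state and sees only the last $w$ fed-back outputs. Let $C_\nu(w)$ be the resulting capacity, and let $C_\nu$ be the capacity with an unlimited window.

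Let $a_j$ be the modes of the optimal feedback filter, and put $\sigma_j=\max\{0,-\log|a_j|\}$. For every delay $\nu\geq1$, every positive power, and every ARMA noise that has a strictly positive spectrum and is not a moving average of order less than $\nu$, we show that

1) the loss $C_\nu-C_\nu(w)$ is positive for all $w$ and has exponent exactly $2\gamma^*$, where $\gamma^*$ is the largest $\gamma$ such that
$$\sum_{j:\,\sigma_j<\gamma}(\gamma-\sigma_j)\le C_\nu\qquad\text{and}\qquad\sum_{j:\,\sigma_j<\gamma}\sigma_j\le C_\nu;\tag{1}$$
2) the loss of the best encoders that are affine in the feedback decays only polynomially. Its order is exactly $1/w$ when the optimal output spectrum stays strictly above the water level.

A loss of $\varepsilon$ therefore requires a window of about $\log(1/\varepsilon)/(2\gamma^*)$ samples, whereas linear Gaussian sources require a power of $1/\varepsilon$.

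The use of quantization to pass a state to a later decision maker that has no memory goes back to Witsenhausen [11]. Quantized and modulo versions of the Schalkwijk-Kailath scheme were developed in [12], [13] for imperfect feedback links. We also use dithered lattice quantization [14], Siegel's mean value theorem [15], and reversible rounding by shears [16]. We know of no earlier determination of the window exponent.

**Notation:** Logarithms are natural and $z$ is the unit delay. For $B(z)=\sum_i b_iz^i$, we write $(BW)_t=\sum_i b_iW_{t-i}$. An integral without limits is the average over the unit circle. Matrices are bold, state vectors are underlined, and $|\cdot|$ is the Euclidean norm of a vector or sequence. The letter $\kappa$ denotes a positive constant that may change from line to line. It may depend on the noise, the delay, the power, and the auxiliary parameters $\gamma,q$ below, but not on the window or the block length.

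## II. CHANNEL MODEL REFORMULATION

The channel is
$$Y_t=X_t+N_t,\qquad N=HW,\qquad H=H_1/H_2,$$
where the $W_t$, $t\in\mathbb Z$, are independent standard Gaussians. The real polynomials $H_1,H_2$ have no zeros in $|z|\le1$, and units are chosen so that $H(0)=1$. In particular, $h(N_1^n)\ge\frac n2\log 2\pi e$. We assume the following.

1) A code of length $n$ satisfies $\mathrm E|X_1^n|^2\le nP$, where $P>0$.
2) The input $X_t$ is a measurable, time-varying function of the message and of the outputs $Y_s$ with $s\geq1$ and $t-\nu-w<s\le t-\nu$. The transmitter has no other record of the past, including its own inputs.
3) The filter $H$ is not a polynomial of degree less than $\nu$. For $\nu=1$ this says that the noise is not white.

The capacity $C_\nu(w)$ is defined with vanishing average error probability, and $C_\nu=C_\nu(\infty)$. An encoder is *linear* if each input is affine in the window, with coefficients that may depend on the message and the time. The corresponding capacity is $C_\nu^{\rm lin}(w)$.

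The first lemma identifies the optimal filter. For $\nu=1$ it is known [5], [7], [8], and our proof adapts the trigonometric polynomial argument of [5], [8].

*Lemma 1:* There are $\lambda>0$ and a real rational function $G$, with no poles in $|z|\le1$ and a zero of order at least $\nu$ at the origin, such that the following hold with $F=H+G$:

a) $\int|G|^2=P$;

b) $\mu\triangleq\lambda-1/|F|^2$ is nonnegative on the unit circle and is not identically zero;

c) the Fourier series of $\Psi\triangleq1/\overline F-\lambda G$ contains only powers $z^i$ with $i<\nu$.

(proof in Appendix) □

Here $|F|^2$ is the optimal output spectrum and $1/\lambda$ is the water level. Choose a real polynomial $p$, with all its zeros on the unit circle, such that $\mu/|p|^2$ is bounded above and away from zero. Let $r=\deg p$. Thus $r=0$ exactly when $|F|^2>1/\lambda$ everywhere on the circle.

The filter from outputs to inputs is $K=G/F$. Take a controllable and observable realization of dimension $k$,
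$$K(z)=z^\nu\underline c^{\rm T}(\mathbf I-z\mathbf A)^{-1}\underline b=g(z)/f(z),\qquad f(z)=\det(\mathbf I-z\mathbf A).$$
The *modes* $a_j$ are the eigenvalues of $\mathbf A$, counted with multiplicity. A zero mode has $\sigma_j=\infty$.

Split $\mathbb R^k$ into invariant subspaces $\mathcal X_\sigma$ according to the value of $\sigma_j$, and choose coordinates that make them orthogonal. The subspace $\mathcal X_0$ carries the unstable modes. We write $\underline x^{(\sigma)}$ for the component of $\underline x$ in $\mathcal X_\sigma$, and $\underline x^-=\underline x-\underline x^{(0)}$ for its stable part. Lemma 1 has four consequences.

I) At a zero of $F$ in the unit disk we have $G=-H\ne0$. Hence $F/f$ has neither zeros nor poles in $|z|\le1$, and no mode has modulus one. By Jensen's formula,
$$C\triangleq\int\log|F|=\sum_{|a_j|>1}\log|a_j|.$$

II) The loop $\underline x_{t+1}=\mathbf A\underline x_t+\underline bY_t$, $X_{t+\nu-1}=\underline c^{\rm T}\underline x_t$, closed through the channel, has characteristic polynomial $f-g=fH/F$. This has no zeros in $|z|\le1$, so the closed loop is exponentially stable.

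III) The stationary state $\underline S=z(\mathbf I-z\mathbf A)^{-1}\underline bFW$ satisfies
$$\underline S_{t+1}=\mathbf A\underline S_t+\underline b(FW)_t,\qquad (GW)_{t+\nu-1}=\underline c^{\rm T}\underline S_t.\tag{2}$$
By I), $\underline S_t$ is a linear function of $W_{-\infty}^{t-1}$. Its covariance is nonsingular by controllability.

IV) Let $\Phi$ be the rational minimum-phase function with $|\Phi|=|F|$ and $\Phi(0)=e^C$. Let $\mathbf T_L$ be the $L\times L$ lower triangular Toeplitz matrix of $1/\Phi$. Then $\det\mathbf T_L=e^{-LC}$ and $\|\mathbf T_L\|\le\kappa$. Applied to $L$ consecutive samples of $FW$, it gives the corresponding samples of the unit white noise $V=(F/\Phi)W$, up to an error of total variance at most $\kappa$.

## III. INFORMATION RATE AND NEAR-OPTIMAL SOURCES

A *source* of length $n$ is an encoder as in assumption 2), with the message replaced by any random element $U$ independent of $W$. Given $U$, the map from noise to output is triangular and preserves volume. Therefore
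$$I(U;Y_1^n)=h(Y_1^n)-h(N_1^n).\tag{3}$$

*Lemma 2:* If a source with window $w$ has $\mathrm E|X_1^n|^2\le\mathcal E$, where $\mathcal E\ge nP$, then $C_\nu(w)\ge(P/\mathcal E)\,I(U;Y_1^n)$. If the source is linear, the same bound holds for $C^{\rm lin}_\nu(w)$. □

*Proof:* Draw codewords of independent copies of $U$, and restart the source on each block of $n$ channel uses. Decode by comparing the sum of the block metrics $\log[p(y|u)/p(y)]$ with a threshold $\Gamma$.

The blocks form a stationary ergodic sequence, so the average metric of the transmitted codeword tends to $I(U;Y_1^n)$. For any other codeword, the exponential of the sum has conditional mean one given the outputs. That sum therefore exceeds $\Gamma$ with probability at most $e^{-\Gamma}$. Hence the mean error probability vanishes at every rate below $I(U;Y_1^n)$ per block.

Transmit on a fraction of the blocks slightly less than $P/\mathcal E$. By Markov's inequality, a fixed positive fraction of the codebooks meet the power constraint, and some of these have vanishing error probability. ∎

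The next lemma shows that small perturbations of the Schalkwijk-Kailath source cost no rate, and cost power only to second order.

*Lemma 3:* Let $\underline x_1$ be standard Gaussian on $\mathcal X_0$ and independent of $W$. Let $(\underline e_t)$ be a zero-mean sequence independent of $(\underline x_1,W)$. Put $X_t=0$ for $t<\nu$, and
$$\underline x_{t+1}=\mathbf A\underline x_t+\underline bY_t+\underline e_t^{(0)},\qquad X_{t+\nu-1}=\underline c^{\rm T}\underline x_t+\eta_{t+\nu-1},\tag{4}$$
where $\eta_t$ is a fixed linear function of $Y_1^{t-\nu}$ and $(\underline e_s)$. Then, with norms taken over times $1,\dots,n$,
$$h(Y_1^n)-h(N_1^n)\ge nC-\kappa,\qquad \mathrm E|X|^2\le nP+\kappa\big(1+\mathrm E|\underline e^{(0)}|^2+\mathrm E|\eta|^2\big).$$
□

*Proof:* Condition on $(\underline e_t)$. A unit triangular affine map takes $Y_1^n$ to $N_1^n+\mathbf O\underline x_1$, where $\mathbf O$ acts on $\mathcal X_0$ and has rows $\underline c^{\rm T}\mathbf A^{t-\nu}$ for $t\ge\nu$. Observability, applied to the last $k$ rows, gives $\det\mathbf O^{\rm T}\mathbf O\ge e^{2nC}/\kappa$ for $n\geq k+\nu$. The noise covariance is at most $\kappa\mathbf I$, so
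$$h(Y_1^n)-h(N_1^n)\ge\tfrac12\log\det(\mathbf I+\mathbf O^{\rm T}\mathbf O/\kappa)\ge nC-\kappa.$$

Write $X=X^0+X^e+X^\eta$ for the closed-loop responses to $(\underline x_1,N)$, to $\underline e^{(0)}$, and to $\eta$. Since $K/(1-K)=G/H$, the variance of $X^0_t-(GW)_t$ decays exponentially. Hence $\mathrm E|X^0|^2\le nP+\kappa$. By independence, $X^0$ and $X^e$ are uncorrelated. By stability, $\mathrm E|X^e+X^\eta|^2\le\kappa(\mathrm E|\underline e^{(0)}|^2+\mathrm E|\eta|^2)$.

It remains to bound the correlation of $X^0$ with $X^\eta=(F/H)\eta$. Set $\eta_t=0$ outside $[\nu,n]$. Replacing $X^0$ by $GW$ and summing over all $t\ge1$ changes this correlation by at most $\kappa(\mathrm E|\eta|^2)^{1/2}$. The resulting sum is
$$\sum_s\mathrm E\Big[\eta_s\big((G\overline F/\overline H)W\big)_s\Big].$$
By Lemma 1c), $\lambda G\overline F/\overline H=(1-\Psi\overline F)/\overline H$ contains only powers below $\nu$. Since $\eta_s$ is independent of $W_{s-\nu+1}^\infty$, every term vanishes. ∎

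For an arbitrary source, define its *deviation* by $\Delta_t=X_t-(GW)_t$ for $1\le t\le n$, and $\Delta_t=0$ otherwise. On $[1,n]$ we then have
$$X=GW+\Delta,\qquad Y=FW+\Delta.\tag{5}$$

*Theorem 1 (Near-optimal sources have small deviation):* Every source with $\mathrm E|X_1^n|^2\le nP$ and any window $w\leq\infty$ satisfies $I(U;Y_1^n)\le nC+\kappa\sqrt n$. If also $I(U;Y_1^n)\ge n(C-\varepsilon)$, where $0<\varepsilon<1$ and $n\ge\varepsilon^{-2}$, then
$$\mathrm E|p\Delta|^2\le\kappa n\varepsilon,\qquad\mathrm E|\Delta|^2\le\kappa n\varepsilon^{1/(2r+1)}.\tag{6}$$
(proof in Appendix) □

Fano's inequality, together with Lemmas 2 and 3 for $\underline e=0$ and $\eta=0$, now gives $C_\nu=C$. In particular $C>0$, so there is at least one unstable mode. Fano's inequality also shows that any class of encoders with capacity above $C-\varepsilon$ contains arbitrarily long codes satisfying (6).

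*Theorem 2 (Linear encoders):* Under the assumptions of Section II, for all $w\geq1$,
$$\kappa^{-1}w^{-(2r+1)}\le C_\nu-C_\nu^{\rm lin}(w)\le\kappa w^{-1}.$$
□

*Proof:* For the upper bound, apply Lemmas 2 and 3 with $\underline e=0$, $\eta=0$ and $n=w$.

For the lower bound, fix a linear code, a message and a time $t$. There is a polynomial $B$, supported on the lags in the window, such that $X_t-(BY)_t$ is constant. By (5) and the Cauchy-Schwarz inequality,
$$\int|G-BF|^2\le\Big(1+\int|B|^2\Big)\,\mathrm E\Big[\Delta_t^2+\sum_{s\text{ in window}}\Delta_s^2\ \Big|\ U\Big].$$
Evaluation at a zero $z_0$ of $F$ in the disk bounds the left side below by $(1-|z_0|^2)|H(z_0)|^2>0$. The square root of the left side is also at least $(\int|B|^2/\lambda)^{1/2}-\sqrt P$. Hence the conditional expectation is at least $1/\kappa$, whatever $B$ is.

Averaging over messages and summing over $t$ gives $(w+1)\mathrm E|\Delta|^2\ge n/\kappa$. The second bound in (6) completes the proof. ∎

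## IV. FEEDBACK CAPACITY WITH A FINITE WINDOW

### A. What a Window Must Reveal

A near-optimal input reveals the current state, and it is computed from the window. The window must therefore also reveal the state at its own beginning.

*Lemma 4:* There is a constant $k_0$ with the following property. Consider a source with window $w\ge2$. Put $L_0=w+k_0$, let $w<s\le n-L_0$, and put
$$\rho_s^2=\sum_{t=s-w}^{s+L_0-1}(p\Delta)_t^2.$$
From $U$ and $Y_s^{s+L_0-1}$ one can compute estimates such that
$$|\hat\Delta_t-\Delta_t|\le w^\kappa\rho_s\quad(s-w\le t<s+L_0),\qquad
|\hat{\underline S}_s^{(\sigma)}-\underline S_s^{(\sigma)}|\le w^\kappa e^{\sigma w}\rho_s\quad(\sigma<\infty).$$
□

*Proof:* By the window constraint, the data determine $X_t$ for $s+w+\nu-1\le t<s+L_0$.

From (5), $fX-gY=(f-g)\Delta$ at the times used below. By II), $f-g$ and $p$ are coprime, so $B_1(f-g)+B_2p=1$ for some polynomials $B_1,B_2$. Thus
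$$\Delta=B_1(fX-gY)+B_2\,p\Delta.$$
For large $k_0$, this determines $\Delta_t$ within $\kappa\rho_s$ at the last $\lfloor k_0/2\rfloor$ times of the segment. Extend these estimates backward by the recursion $p\hat\Delta=0$. The errors grow at most polynomially, because the zeros of $p$ lie on the unit circle.

We now know $FW=Y-\Delta$ on the segment, and $GW=X-\Delta$ near its end, within $w^\kappa\rho_s$. Observability in (2) gives $\underline S_{s+L_0-\nu-k}$ to the same accuracy. Run (2) backward to time $s$ on each $\mathcal X_\sigma$ with $\sigma<\infty$, where $\|\mathbf A^{-i}\|\le\kappa i^\kappa e^{\sigma i}$ for $i\geq1$. ∎

*Lemma 5:* Let $\gamma>0$. If $C-C_\nu(w)<e^{-2\gamma w}$ for infinitely many $w$, then $\gamma$ satisfies both inequalities in (1). □

*Proof:* Choose $\theta\in(0,1]$ with $(1+\theta)\sigma_j<\gamma$ whenever $\sigma_j<\gamma$, and put $L=\lfloor\theta w\rfloor$. Take a large such $w$ and a code satisfying (6) with $\varepsilon=e^{-2\gamma w}$. Its length $n$ may be taken arbitrarily large.

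Let $s$ be uniform on the multiples of $L$ in $(w,n-L_0]$, independently of everything else. Expectations below include $s$, and entropies are conditioned on $s$. By (6),
$$\mathrm E\rho_s^2\le\kappa we^{-2\gamma w},\qquad\mathrm E\sum_{t=s-w}^{s+L_0-1}\Delta_t^2\le1.$$
Write $Y_+=Y_s^{s+L_0-1}$ and $Y_-=Y_{s-L}^{s-1}$. Then IV) and (5) give
$$\mathrm E|\mathbf T_{L_0}Y_+|^2\le L_0+\kappa\sqrt w,\qquad\mathrm E|\mathbf T_LY_-|^2\le L+\kappa\sqrt w.\tag{7}$$

*First inequality.* By (7), $h(Y_+|U)\le L_0(C+\frac12\log2\pi e)+\kappa\sqrt w$. Also $h(Y_+|U,W_{-\infty}^{s-1})=\frac{L_0}2\log2\pi e$. By III),
$$I(\underline S_s;Y_+|U)\le L_0C+\kappa\sqrt w.$$
The vector $\underline S_s$ is a nondegenerate Gaussian independent of $U$. Apply the maximum entropy bound to the estimation errors of Lemma 4 on the subspaces with $\sigma<\gamma$. This gives
$$I(\underline S_s;Y_+|U)\ge w\sum_{\sigma_j<\gamma}(\gamma-\sigma_j)-\kappa\log w.$$
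Divide by $w$ and let $w\to\infty$.

*Second inequality.* Let primes denote restriction to the sum of the $\mathcal X_\sigma$ with $0<\sigma<\gamma$. We may assume that this space is nonzero. Define $\mathbf Q$ by $\mathbf QY_-=\sum_{i=1}^L\mathbf A'^{\,i-1}\underline b'Y_{s-i}$, and put $\mathbf B=\mathbf A'^{-L}\mathbf Q$. By (2) and (5),
$$\mathbf BY_-=\mathbf A'^{-L}\big(\underline S_s'+\mathbf Q\Delta_{s-L}^{s-1}\big)-\underline S'_{s-L}.$$
Let $\underline m$ be the first term on the right with the estimates of Lemma 4 substituted. It is a function of $(U,Y_s^n)$. Our choice of $\theta$ gives $\mathrm E|\mathbf BY_--\underline m|^2\le\kappa$.

Bound the conditional entropy of $Y_-$ by its cross-entropy with the Gaussian density proportional to $\exp(-\frac12|\mathbf T_Ly|^2-\frac12|\mathbf By-\underline m|^2)$. The normalizing integral is largest at $\underline m=0$, so (7) yields
$$h(Y_-|U,Y_s^n)\le\tfrac L2\log2\pi e-\tfrac12\log\det(\mathbf T_L^{\rm T}\mathbf T_L+\mathbf B^{\rm T}\mathbf B)+\kappa\sqrt w.$$
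Controllability gives $\mathbf Q\mathbf Q^{\rm T}\succeq\mathbf I/\kappa$. The determinant is therefore at least
$$e^{-2LC}\det(\mathbf B\mathbf B^{\rm T}/\kappa)\ge\kappa^{-1}\exp\Big(-2LC+2L\sum_{\sigma_j<\gamma}\sigma_j\Big).$$

Expand $h(Y_1^n|U)$ by the chain rule, backward in blocks of length $L$. The samples left at the two ends contribute at most $\kappa w\log n$. Since $h(Y_1^n|U)\ge\frac n2\log2\pi e$, letting $n\to\infty$ gives
$$0\le C-\sum_{\sigma_j<\gamma}\sigma_j+\kappa/\sqrt w.$$
Now let $w\to\infty$. ∎

### B. Source Construction

Fix $0<\gamma<\gamma^*$ and an integer $q\ge1$. Both inequalities in (1) hold, and the first is strict. The encoder will track the state on $\mathcal X=\bigoplus_{\sigma<\gamma}\mathcal X_\sigma$ and round it every $\ell$ steps. Put $u=q\ell$, and let $\mathbf D$ act on each $\mathcal X_\sigma\subset\mathcal X$ as multiplication by $e^{-(\gamma-\sigma)u}$.

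*Lemma 6:* For all large $\ell$ there are independent random maps $Q_1,Q_2,\ldots:\mathcal X\to\mathcal X$, each with countable range, that have the following properties.

a) The error $Q_i(\underline x)-\underline x$ has a zero-mean law that does not depend on $\underline x$. It always satisfies $|\mathbf D^{-1}(Q_i(\underline x)-\underline x)|\le\kappa$.

b) Fix a realization of the maps, an index $i$, and $\underline y_1,\dots,\underline y_q\in\mathcal X$. There is at most one $\underline x_0$ in the range of $Q_i$ for which the sequence $\underline x_j=Q_{i+j}(\mathbf A^\ell\underline x_{j-1}+\underline y_j)$ satisfies $|\underline x_0|\le\ell^2$ and $|\underline x_q|\le\ell^2$.

(proof in Appendix) □

*Lemma 7:* With $\ell=\lfloor w/(q+1)\rfloor$, we have $C-C_\nu(w)\le w^\kappa e^{-2\gamma q\ell}$ for all large $w$. □

*Proof:* Put $\delta=e^{-\gamma u}$ and $n=\lceil\delta^{-2}\rceil$. We first build a source with an unlimited window, and then implement it with window $w$.

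*The auxiliary source.* Let $U=(\underline v_1,Q_1,Q_2,\dots)$, where $\underline v_1$ is standard Gaussian on $\mathcal X_0$ and independent of the maps. Let $\underline b^{\mathcal X}$ be the component of $\underline b$ in $\mathcal X$. Define
$$\underline v_{t+1}=\mathbf A\underline v_t+\underline b^{\mathcal X}Y_t+\underline e_t.\tag{8}$$
Here $\underline e_t=0$ unless $t+1=i\ell$ for some $i$, in which case $\underline v_{t+1}=Q_i(\mathbf A\underline v_t+\underline b^{\mathcal X}Y_t)$. By Lemma 6a), the conditional law of each error given $\underline v_1$, $W$ and the earlier maps is fixed. Hence $(\underline e_t)$ has zero mean and is independent of $(\underline v_1,W)$.

Let $\underline y_t=\sum_{i=1}^{t-1}\mathbf A^{i-1}\underline b^-Y_{t-i}$ be the exact stable state. For $t\le w+1$, send $X_{t+\nu-1}=\underline c^{\rm T}(\underline v_t^{(0)}+\underline y_t)$. For $t>w+1$, let $\tau$ be the least multiple of $\ell$ with $\tau\ge t-w$, so that $u\le t-\tau\le w$, and send
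$$X_{t+\nu-1}=\underline c^{\rm T}\Big(\underline v_t^{(0)}+\mathbf A^{t-\tau}\underline v_\tau^-+\sum_{i=1}^{t-\tau}\mathbf A^{i-1}\underline b^-Y_{t-i}\Big).\tag{9}$$

This is the system (4) with $\underline x_t=\underline v_t^{(0)}+\underline y_t$. The disturbance $\eta_{t+\nu-1}$ is zero for $t\le w+1$ and equals $\underline c^{\rm T}\mathbf A^{t-\tau}(\underline v_\tau^--\underline y_\tau)$ afterward. For $0<\sigma<\gamma$, the component of $\underline v_\tau^--\underline y_\tau$ in $\mathcal X_\sigma$ is $\sum_i\mathbf A^{i-1}\underline e^{(\sigma)}_{\tau-i}$. For $\sigma\ge\gamma$, it is $-\underline y_\tau^{(\sigma)}$. The definition of $\mathbf D$ therefore gives
$$|\underline e_t|\le\kappa,\qquad|\underline e_t^{(0)}|\le\kappa\delta,\qquad|\eta_{t+\nu-1}|\le w^\kappa\delta\,(1+|\underline y_\tau|).\tag{10}$$

By II), the map from $(\underline v_1,N,\underline e^{(0)},\eta)$ to $(X,Y,\underline x)$ has bounded gain in both the Euclidean and the maximum norm. Each $\tau$ serves at most $\ell$ times $t$, and $w^\kappa\delta\to0$. So the term $|\underline y_\tau|$ in (10) can be absorbed in both norms. We obtain
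$$\mathrm E|Y_1^n|^2\le\kappa n,\qquad\mathrm E|\underline e^{(0)}|^2+\mathrm E|\eta|^2\le w^\kappa.$$
We also obtain $|\underline v_t|,|X_t|\le\kappa\ell\le\ell^2$ for all $t\le n$ on the event
$$\mathcal G=\Big\{|\underline v_1|\le\ell,\ \max_{1\leq t\le n}|N_t|\le\ell\Big\}.$$
Its complement has probability $\beta\le\kappa ne^{-\ell^2/\kappa}$. By Lemma 3, the auxiliary source has information at least $nC-\kappa$ and energy at most $nP+w^\kappa$.

*The windowed source.* The window for $X_{t+\nu-1}$ is $Y_{t-w}^{t-1}$. For $t\le w+1$ it contains every output needed. For larger $t$ it contains $Y_\tau^{t-1}$.

The encoder searches the range of $Q_{\tau/\ell}$ for a point of norm at most $\ell^2$ whose trajectory under (8) has norm at most $\ell^2$ at time $\tau+u$. By Lemma 6b), there is at most one. The encoder uses it as $\underline v_\tau$ in (8) and (9). It sends zero if there is no such point, and whenever the computed input exceeds $\ell^2$ in magnitude.

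By induction on time, the output $\tilde Y$ of this source equals $Y$ on $\mathcal G$. Its energy exceeds that of the auxiliary source by at most $n\ell^4\beta=o(1)$.

Conditioning on the indicator of $\mathcal G$ lowers entropy by between $0$ and $\log2$. Hence
$$h(\tilde Y_1^n)\ge h(Y_1^n)-\log2-\beta\big[h(Y_1^n|\mathcal G^c)-h(\tilde Y_1^n|\mathcal G^c)\big].$$
The second-moment bound gives $h(Y_1^n|\mathcal G^c)\le\frac n2\log(\kappa/\beta)$. The density of $\tilde Y_1^n$ is bounded by the maximum of the noise density, which is at most one. Thus $h(\tilde Y_1^n|\mathcal G^c)\ge\log\beta$. Since $n\beta\log(1/\beta)\to0$, the windowed source has information at least $nC-\kappa$ by (3). Lemma 2 now gives $C_\nu(w)\ge C-w^\kappa/n$. ∎

### C. The Window Exponent

Both sums in (1) are nondecreasing and left-continuous in $\gamma$. They tend to zero as $\gamma\downarrow0$, and the first is unbounded. Hence $\gamma^*$ exists and $0<\gamma^*<\infty$.

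*Theorem 3 (Capacity loss from a finite window):* Let the noise be ARMA with a strictly positive spectrum, and not a moving average of order less than the delay $\nu$. For every $P>0$, we have $C_\nu(w)<C_\nu$ for all finite $w$, and
$$\lim_{w\to\infty}-\frac1w\log\big(C_\nu-C_\nu(w)\big)=2\gamma^*,$$
where $\gamma^*$ is the largest solution of (1). □

*Proof:* Lemma 5 bounds the upper limit by $2\gamma^*$. Since $C_\nu(w)$ is nondecreasing in $w$, it also excludes a zero loss at any finite $w$. Lemma 7 bounds the lower limit from below by $2\gamma q/(q+1)$. Let $q\to\infty$ and $\gamma\uparrow\gamma^*$. ∎

The two constraints in (1) have simple interpretations. The first says that a window holds $wC_\nu$ nats about the past, of which mode $j$ needs $w(\gamma-\sigma_j)$. The second says that the information erased by the contraction of the tracked stable modes must be written into the outputs as fast as it is erased.

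As an example, let $\nu=1$ and $H=(1+\alpha z)/(1+\beta z)$ with $\alpha\ne\beta$. The optimal filter is unique [8]. By [5], it is $G=yz/(1-xz)$, where $x=\operatorname{sgn}(\beta-\alpha)e^{-C_1}$ and $y$ is fixed by $F(x)=0$. Factoring the numerator of $F$ gives the following.

- For moving-average noise ($\beta=0$), the nonzero modes are $1/x$ and $-\alpha x^2$. The exponent is $2C_1$.
- For autoregressive noise ($\alpha=0$), they are $1/x$ and $-\beta(1-x^2)/(1+\beta x)$. The exponent is
$$\min\Big\{2C_1,\ C_1+\log\frac{1+|\beta|e^{-C_1}}{|\beta|(1-e^{-2C_1})}\Big\}.$$

## V. CONCLUSION

For the ARMA channels of Section II, we found the exact exponential rate at which a finite feedback window recovers the delayed-feedback capacity. Linear encoders converge only polynomially, so they are strictly suboptimal for every sufficiently large finite window. Nonlinear encoders do better by using the channel outputs as their memory. We have not determined the subexponential factor of the loss, or the exact linear order when $r>0$. Noise spectra with zeros and moving averages shorter than the delay are also outside our results.

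## APPENDIX

### A. Proof of Lemma 1

For $\lambda>0$ put $\chi_\lambda(x)=\max_{y\ge x}(\log y-\lambda y)$. The maximum is attained at $y=\max(x,1/\lambda)$. The function $\chi_\lambda$ is concave, nonincreasing and continuously differentiable. Let $G$ range over the real square-summable series $\sum_{i\ge\nu}g_iz^i$, and define
$$\mathcal L(G,\lambda)=\int\chi_\lambda(|H+G|^2)+\lambda\Big(P+\int|H|^2+2\operatorname{Re}\int G\overline H\Big).$$

This is continuous and concave in $G$, and convex in $\lambda$. It tends to $-\infty$ as $\int|G|^2\to\infty$, locally uniformly in $\lambda$. Also $\mathcal L(0,\lambda)\to\infty$ as $\lambda\to0$ or $\lambda\to\infty$. The minimax theorem, applied on a large weakly compact ball and a large compact interval, gives an interior saddle point.

At this point put $F=H+G$ and $\mu=\max\{\lambda-1/|F|^2,0\}$. Stationarity in $G$ says that $\Psi=\lambda H-\mu F$ contains only powers below $\nu$. Stationarity in $\lambda$ says that
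$$\int\big(\max(|F|^2,1/\lambda)-|F|^2+|G|^2\big)=P.\tag{11}$$

The integrable function
$$T=|H_2|^2\mu|F|^2=(\lambda H_1-H_2\Psi)\,\overline{H_2F}$$
is real, and the powers in its Fourier series are bounded above. So $T$ is a trigonometric polynomial. If $T=0$, then $\mu=0$ and $\lambda H=\Psi$, contrary to assumption 3). Hence $\mu>0$ almost everywhere. This gives $\mu=\lambda-1/|F|^2$ and $\Psi=1/\overline F-\lambda G$, and (11) becomes $\int|G|^2=P$.

Finally, $\lambda|F|^2=1+T/|H_2|^2$, so $\mu=\lambda T/(|H_2|^2+T)$. Therefore
$$\lambda TH_2F=(|H_2|^2+T)(\lambda H_1-H_2\Psi).$$
The powers on the left are bounded below, and those on the right are bounded above. Hence $F$ is rational. Its Taylor coefficients are square-summable, so it has no poles in $|z|\le1$. ∎

### B. Proof of Theorem 1

We have $\mathrm E|\Delta|^2\le4nP$. Put $\Gamma=\Phi^{-1}\Delta$ and $R=\mathbf T_nY_1^n$. By IV), $R=(V+\Gamma)_1^n$ up to an error of total variance at most $\kappa$. The coefficients of $1/\Phi$ decay exponentially, so $\sum_{t>n}|\mathrm E V_t\Gamma_t|\le\kappa\sqrt n$. Consequently
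$$\mathrm E|R|^2\le n+2\sum_{t\ge1}\mathrm EV_t\Gamma_t+\mathrm E|\Gamma|^2-\mathrm E|\Gamma_{n+1}^\infty|^2+\kappa\sqrt n.$$

The variable $\Delta_s$ is independent of $W_{s-\nu+1}^\infty$. Lemma 1c) and the power constraint therefore give
$$2\sum_t\mathrm EV_t\Gamma_t=2\sum_s\mathrm E\,\Delta_s\big(\overline F^{-1}W\big)_s=2\lambda\sum_s\mathrm E\,\Delta_s(GW)_s\le-\lambda\,\mathrm E|\Delta|^2.$$
Write $\Delta(z)=\sum_t\Delta_tz^t$, and similarly for other sequences. By Parseval's identity, $|\Gamma|^2=\int(\lambda-\mu)|\Delta(z)|^2$.

Let $\mathcal D$ be the relative entropy of $R$ with respect to the standard Gaussian law. Then $h(Y_1^n)=nC+\frac n2\log2\pi+\frac12\mathrm E|R|^2-\mathcal D$. Combining these facts with (3),
$$I(U;Y_1^n)\le nC-\mathcal D-\tfrac12\mathrm E\int\mu|\Delta(z)|^2-\tfrac12\mathrm E|\Gamma_{n+1}^\infty|^2+\kappa\sqrt n.$$
This proves the first claim. Under the further hypothesis, each of the three subtracted terms is at most $\kappa n\varepsilon$. The first bound in (6) follows, and so does the second when $r=0$.

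For $r\ge1$, let $\mathcal A=\{\mu<\zeta\}$, where $0<\zeta<1$. Its normalized measure satisfies $|\mathcal A|\le\kappa\zeta^{1/(2r)}$. The quadratic form $\int 1_{\mathcal A}|R(z)|^2$ has eigenvalues in $[0,1]$ and trace $n|\mathcal A|$. The variational inequality for relative entropy, applied to one quarter of this form, gives
$$\mathrm E\int1_{\mathcal A}|R(z)|^2\le4\mathcal D+2n|\mathcal A|.$$
The same expectation for $V_1^n$ is $n|\mathcal A|$. Hence $\mathrm E\int1_{\mathcal A}|\Gamma(z)|^2\le\kappa n(\varepsilon+|\mathcal A|)$, and this bound passes to $\Delta=\Phi\Gamma$. The complement of $\mathcal A$ contributes at most $\kappa n\varepsilon/\zeta$ to $\mathrm E|\Delta|^2$. Take $\zeta=\varepsilon^{2r/(2r+1)}$. ∎

### C. Proof of Lemma 6

Work in the coordinates $\mathbf D^{-1}\underline x$. The matrix $\mathbf A$ is unchanged, since it commutes with $\mathbf D$. Let $m=\dim\mathcal X$.

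*Dithered quantizers.* Let $\mathcal P$ be a centered half-open parallelepiped that is a fundamental domain of a lattice $\Lambda$. Draw $\underline d$ uniformly from $\mathcal P$, and map $\underline x$ to the unique point of $(\underline d+\Lambda)\cap(\underline x+\mathcal P)$. The error is uniform on $\mathcal P$ for every $\underline x$. This map is injective on each coset of another lattice $\Lambda'$ whenever the $\Lambda'$-translates of $\mathcal P$ are disjoint.

If $m=1$, use such a quantizer with $\Lambda=\mathbb Z$. The difference of two distinct trajectories starts at magnitude at least one and grows by a factor of at least $e^{C\ell}/2$ at each step. In the original coordinates its final magnitude is at least $2^{-q}e^{(C-\gamma)u}>2\ell^2$. This proves the lemma in that case, so assume $m\ge2$.

*Choice of lattices.* Draw $\Lambda_0,\dots,\Lambda_q$ independently from the invariant probability measure on lattices of covolume one. Extend the sequence with period $q+1$. Put $\vartheta=|\det(\mathbf A^\ell|_{\mathcal X})|^{-1/m}$. The second inequality in (1) says precisely that $\vartheta\le1$.

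Each lattice $\vartheta\mathbf A^\ell\Lambda_{i-1}$ has the same invariant law. So there is a compact set, independent of $\ell$, that contains all the $\Lambda_i$ and all the $\vartheta\mathbf A^\ell\Lambda_{i-1}$ with probability at least $1/2$. On this event they have uniformly bounded bases of determinant one.

*The maps.* By Gaussian elimination, a bounded matrix of determinant one is a product of a bounded number of elementary shears with bounded entries. Hence there are bounded bases $\mathbf B_0,\dots,\mathbf B_J$, with $J\le\kappa$, such that $\mathbf B_0$ generates $\vartheta\mathbf A^\ell\Lambda_{i-1}$ and $\mathbf B_J$ generates $\Lambda_i$. Each basis arises from the preceding one by adding a real multiple of one vector to another.

Define $Q_i$ as a composition of independently dithered quantizers. The first uses the lattice and the parallelepiped of $\mathbf B_0$. Since $\vartheta\le1$, it is injective on cosets of $\mathbf A^\ell\Lambda_{i-1}$. For $j\ge1$, the next uses the lattice of $\mathbf B_j$ and the parallelepiped of $\mathbf B_{j-1}$. This parallelepiped is a fundamental domain of both lattices, so injectivity is preserved.

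Thus $Q_i$ satisfies a), takes values in one coset of $\Lambda_i$, and is injective on each coset of $\mathbf A^\ell\Lambda_{i-1}$. The constant in a) depends only on the compact set.

*Uniqueness.* Suppose that two distinct trajectories satisfy the conditions in b). By injectivity, their differences $\underline d_j\in\Lambda_{i+j}$, $0\le j\le q$, are all nonzero. They satisfy
$$|\underline d_j-\mathbf A^\ell\underline d_{j-1}|\le2\kappa\quad(1\le j\le q),\qquad|\mathbf D\underline d_0|\le2\ell^2,\qquad|\mathbf D\underline d_q|\le2\ell^2.\tag{12}$$

Siegel's theorem [15] states that, for $m\ge2$, the expected number of nonzero points of a random lattice of covolume one in a Borel set equals the volume of the set. The lattices $\Lambda_i,\dots,\Lambda_{i+q}$ are independent. So the expected number of such chains equals the volume of the set (12).

Change variables to $\underline d_0$ and the $q$ increments. The Jacobian is one, and the increments range over a set of volume at most $\kappa$. For fixed increments, the bound on $\mathbf D\underline d_0$ restricts the stable part of $\underline d_0$. The bound on $\mathbf D\underline d_q$ restricts its unstable part, on which $|\det\mathbf A^u|=e^{Cu}$. The volume is therefore at most
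$$\frac{\kappa\ell^{2m}e^{-Cu}}{\det\mathbf D}=\kappa\ell^{2m}\exp\Big(-u\Big[C-\sum_{\sigma_j<\gamma}(\gamma-\sigma_j)\Big]\Big).$$
This tends to zero, because the first inequality in (1) is strict.

By periodicity, only $q+1$ values of $i$ need to be considered. For large $\ell$ we can therefore fix lattices that satisfy the compactness condition and admit no chain (12). Property b) then holds for every realization of the dithers. ∎
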